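# A short proof of global convergence for the hybrid three-term HS-PRP conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Malik et al. proved that their hybrid three-term conjugate gradient method (HTHP) satisfies $\liminf\|g_k\|=0$ under the weak Wolfe line search, assuming a bounded level set and a Lipschitz continuous gradient. This paper gives a shorter, self-contained proof, in which the objective need only be continuously differentiable and bounded below. A rank-one matrix identity controls the angle between the search direction and the negative gradient. If the gradients stayed away from zero, the first Wolfe condition would then make the iterates converge, and the second would be violated. No stepsize bound, Zoutendijk condition or compactness argument is needed. An example shows that, under these weaker hypotheses, the lower limit cannot be replaced by a limit.

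**Keywords:** conjugate gradient method; global convergence; weak Wolfe line search; angle condition

**Mathematics Subject Classification:** 65K10, 90C26, 90C52

## 1. Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$ be continuously differentiable and bounded below. The problem of interest is

$$\min_{x\in\mathbb{R}^n} f(x). \tag{1.1}$$

Write $g=\nabla f$ and $g_k=g(x_k)$, and let $\|\cdot\|$ denote the Euclidean norm or the induced matrix norm. A conjugate gradient (CG) method for (1.1) generates points $x_{k+1}=x_k+\alpha_kd_k$. The stepsize $\alpha_k>0$ satisfies the weak Wolfe conditions, with fixed $0<\delta<\sigma<1$, if

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{1.2}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1.3}$$

In [4], Malik et al. introduced the HTHP method, a three-term hybrid of the Hestenes-Stiefel (HS) and Polak-Ribière-Polyak (PRP) methods. Yin et al. [10] had used a closely related direction for monotone equations. The main theorem of [4] states that HTHP with (1.2) and (1.3) satisfies $\liminf\|g_k\|=0$, provided that the initial level set is bounded and $g$ is Lipschitz continuous near it. Its proof establishes sufficient descent, estimates the two CG coefficients, bounds the directions uniformly and bounds the stepsizes from below. It then derives the Zoutendijk condition [9, 11] and contradicts it.

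Other methods have been analyzed without Lipschitz continuity. The closest work to ours is that of Li et al. [3], who treated a two-term PRP-type method. They obtained sufficient descent by completing a square, a form of the argument of Hager and Zhang [2], and deduced the following property.

**Definition 1.** *The directions $d_k$ satisfy the angle condition if there is a constant $\tau>0$ such that*

$$-g_k^Td_k\ge\tau\|g_k\|\|d_k\|>0\quad\text{for all }k. \tag{1.4}$$

Their convergence proof then uses Taylor expansions along a subsequence. This requires uniform remainders, which a bounded level set would supply (see Remark 4). Likewise, Mannel [5] showed for a modified L-BFGS method that continuity of $g$ makes every cluster point stationary, and noted that this extends to other descent methods. His proof uses a weakened Zoutendijk condition along a convergent subsequence.

Our proof keeps the completed square and combines it with two other known ideas. One is to write a CG direction as a matrix times the gradient, as Perry [6] and Shanno [8] did. The other is to bound the length of the path of iterates by the decrease in $f$. This is familiar from Powell's analysis of trust-region methods [7] and from the work of Absil et al. [1]. None of these devices is claimed as new. The contributions are the following:

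(1) The main theorem of [4] is proved from one matrix identity and one inequality for each Wolfe condition, without relying on any cited result.

(2) The bounded level set and the Lipschitz condition are both removed. It suffices that $f$ be continuously differentiable and bounded below.

(3) An example shows that, in this generality, the gradients need not tend to zero.

Section 2 recalls the method and puts it in matrix form. Section 3 proves convergence and compares the proof with the earlier ones. Section 4 gives the example, and Section 5 concludes.

## 2. Formulation and algorithm

Fix $\mu>0$ and $0\le\bar c<1$, and put $r_{k-1}=g_k-g_{k-1}$ and $s_{k-1}=x_k-x_{k-1}$. The HTHP direction of [4] is

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}+\kappa_kr_{k-1},\quad k\ge1, \tag{2.1}$$

where

$$\beta_k=\frac{g_k^Tr_{k-1}}{n_k}-\frac{\|r_{k-1}\|^2g_k^Td_{k-1}}{n_k^2},\qquad \kappa_k=c_k\frac{g_k^Td_{k-1}}{n_k}, \tag{2.2}$$

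$$n_k=\max\{\mu\|d_{k-1}\|\|r_{k-1}\|,\ d_{k-1}^Tr_{k-1},\ \|g_{k-1}\|^2\}, \tag{2.3}$$

and $c_k$ is the point of $[0,\bar c]$ nearest to $g_k^T(r_{k-1}-s_{k-1})/\|g_k\|^2$.

**Algorithm 1:** HTHP method [4] with the weak Wolfe line search

- **Input:** $x_0\in\mathbb{R}^n$, $\mu>0$, $0\le\bar c<1$ and $0<\delta<\sigma<1$. Put $k=0$.
- **Step 1:** Stop if $g_k=0$.
- **Step 2:** Form $d_k$ by (2.1)–(2.3).
- **Step 3:** Choose any $\alpha_k>0$ for which $x_{k+1}=x_k+\alpha_kd_k$ satisfies (1.2) and (1.3).
- **Step 4:** Increase $k$ by one and return to Step 1.

The stopping tolerance is set to zero so that the whole sequence can be studied. While the algorithm runs, $n_k\ge\|g_{k-1}\|^2>0$, so the direction is well defined.

Now introduce the matrix

$$A_k=\frac{r_{k-1}d_{k-1}^T}{n_k}.$$

By (2.2), $\beta_kd_{k-1}=A_k^Tg_k-A_k^TA_kg_k$ and $\kappa_kr_{k-1}=c_kA_kg_k$. Also $\|A_k\|=\|r_{k-1}\|\|d_{k-1}\|/n_k$. Hence (2.1) and (2.3) give

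$$d_k=-\left(I-A_k^T-c_kA_k+A_k^TA_k\right)g_k,\qquad \|A_k\|\le\frac1\mu. \tag{2.4}$$

With $A_0=0$ and $c_0=0$, this holds for $k=0$ as well.

## 3. Convergence result

The only assumption on $f$ is the one made with problem (1.1), which is also a standing hypothesis in [4].

**Assumption 1.** *The function $f:\mathbb{R}^n\to\mathbb{R}$ is continuously differentiable and bounded below.*

We first obtain the angle condition from (2.4).

**Lemma 1.** *The directions generated by Algorithm 1 satisfy* (1.4) *with $\tau=C(1+1/\mu)^{-2}$, where $C=1-\frac14(1+\bar c)^2>0$.*

*Proof.* Taking norms in (2.4) gives $\|d_k\|\le(1+1/\mu)^2\|g_k\|$. Taking the inner product of (2.4) with $-g_k$ gives

$$-g_k^Td_k=\left\|A_kg_k-\tfrac{1+c_k}{2}\,g_k\right\|^2+\left(1-\tfrac{(1+c_k)^2}{4}\right)\|g_k\|^2\ge C\|g_k\|^2>0. \tag{3.1}$$

Thus $d_k\neq0$ and $-g_k^Td_k\ge C\|g_k\|^2\ge\tau\|g_k\|\|d_k\|>0$. □

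**Remark 1.** *Inequality* (3.1) *is the sufficient descent condition of* [4, Lemma 1], *with the same constant. It does not depend on the line search.*

The next theorem contains [4, Theorem 1], for the full range of parameters allowed there.

**Theorem 1.** *Under Assumption 1, Algorithm 1 either stops at a stationary point or satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.2}$$

*Proof.* Suppose that the algorithm does not stop. By (1.2) and Lemma 1,

$$\delta\tau\|g_k\|\,\|x_{k+1}-x_k\|\le f(x_k)-f(x_{k+1}). \tag{3.3}$$

By Lemma 1 and (1.3),

$$(1-\sigma)\tau\|g_k\|\le\frac{(\sigma-1)g_k^Td_k}{\|d_k\|}\le\frac{(g_{k+1}-g_k)^Td_k}{\|d_k\|}\le\|g_{k+1}-g_k\|. \tag{3.4}$$

If (3.2) fails, then $\inf_k\|g_k\|>0$, since no $g_k$ vanishes. As $f$ is bounded below, summing (3.3) gives $\sum_k\|x_{k+1}-x_k\|<\infty$. So $\{x_k\}$ converges, and by continuity $\{g_k\}$ converges too. Then $g_{k+1}-g_k\to0$, and (3.4) forces $g_k\to0$, a contradiction. □

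**Remark 2.** *The whole proof consists of* (2.4), *Lemma 1 and the argument just given. Table 1 compares it with the original. One could instead combine the direction estimates of* [4] *with the line search arguments of* [3] *or* [5]. *That route avoids the Lipschitz constant, but it passes to subsequences and needs uniform continuity of $g$ or the existence of a cluster point. Here the hypothesis to be contradicted makes the entire sequence converge, so those steps are unnecessary.*

**Table 1.** Steps of the original proof and their replacements.

| Step in [4], with its numbering | Present proof |
|---|---|
| Expansion and Young's inequality, (3.2)–(3.3) | One completed square |
| Separate estimates of $\beta_k$, $\kappa_k$ and $d_k$, from (3.6) | Norm of one matrix |
| Uniform bounds on $g_k$ and $d_k$ from the level set, (3.8) | Not needed |
| Lower bound on $\alpha_k$ from the Lipschitz condition, (3.10) | Not needed |
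| Zoutendijk condition and a divergent comparison series, (3.11)–(3.13) | Finite path length and continuity of $g$ |

**Remark 3.** *If, in addition, $g$ is Lipschitz continuous with constant $L$ on $\{x:f(x)\le f(x_0)\}$, as in* [4], *the same two inequalities give more. The iterates stay in this set by* (3.3), *so* (3.4) *yields $(1-\sigma)\tau\|g_k\|\le L\|x_{k+1}-x_k\|$. Substituting into* (3.3) *and summing gives the classical type of bound*

$$\sum_k\|g_k\|^2\le\frac{L\,(f(x_0)-\inf f)}{\delta(1-\sigma)\tau^2}.$$

*In particular, $g_k\to0$ on every infinite run.*

## 4. Sharpness of the conclusion

The following example, which plays no part in the proof of Theorem 1, shows that Assumption 1 alone does not imply $g_k\to0$.

**Example 1.** Let $n=1$ and $t_j=4^{-j-1}$ for $j\ge0$. Prescribe

$$\begin{aligned}
x_{2j}&=j+t_j, & f(x_{2j})&=2t_j, & g_{2j}&=1,\\
x_{2j+1}&=j, & f(x_{2j+1})&=t_j, & g_{2j+1}&=-t_j/4.
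\end{aligned}$$

The points are distinct and have no finite accumulation point. Let $h$ be the piecewise cubic Hermite interpolant with values $\log f(x_k)$ and slopes $g_k/f(x_k)$ at these points, extended along its tangent to the left of $0$. Then $f=e^h$ has the prescribed values and derivatives, and satisfies Assumption 1.

The displacements are $s_{2j}=-t_j$ and $s_{2j+1}=1+t_{j+1}<2$, so $g_ks_k<0$ for every $k$. Inductively, Lemma 1 gives $g_kd_k<0$, so the stepsize $\alpha_k=s_k/d_k$ is positive and leads to $x_{k+1}$. Condition (1.2) holds because $\delta<1$ and

$$f(x_{2j})-f(x_{2j+1})=t_j=-g_{2j}s_{2j},\qquad f(x_{2j+1})-f(x_{2j+2})=\frac{t_j}{2}>-g_{2j+1}s_{2j+1}.$$

Condition (1.3) holds because the gradients alternate in sign, which gives $g_{k+1}d_k>0>\sigma g_kd_k$. Thus $\{x_k\}$ is a run of Algorithm 1 for every admissible choice of parameters, and $g_{2j}=1$ for all $j$.

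**Remark 4.** *The example applies to any descent directions in one dimension. Theorem 4.2 of the preprint* [3] *asserts that $g_k\to0$ under Assumption 1 and* (1.2)–(1.4) *alone, so that statement needs a further hypothesis. Its proof treats Taylor remainders at varying base points as uniform. This is justified when the level set is bounded, but not in general.*

## 5. Conclusions

Global convergence of the HTHP method under the weak Wolfe line search, in the sense that $\liminf\|g_k\|=0$, follows from the matrix form (2.4) and the two inequalities (3.3) and (3.4). The objective need only be continuously differentiable and bounded below. Under these hypotheses the full sequence of gradients may fail to tend to zero, but it does tend to zero if the gradient is also Lipschitz continuous on the initial level set.
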